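# Sharp conditions on the proximal parameter in the bundle-filter method

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle-filter method of Karas, Ribeiro, Sagastizábal and Solodov for nonsmooth convex programs was analyzed for proximal parameters that are bounded and do not decrease on null steps. Assuming Slater's condition and bounded iterates, we determine how far each requirement can be relaxed. We characterize the bounded sequences of stepsizes $t_k$ (reciprocals of the parameters at serious steps) that guarantee an optimal accumulation point. For nonincreasing stepsizes the exact condition is $\sup_k kt_k^2=\infty$. Thus the classical condition $\sum t_k=\infty$ is insufficient: the method can fail with $t_k=1/\sqrt{k+1}$, even if no cut is ever deleted. If the length of a restoration step is at most a multiple of the $\theta$th power of the infeasibility, $0<\theta\le1$, the exact condition for nonincreasing stepsizes becomes $\sum t_k^{2-\theta}=\infty$. We also characterize the parameter sequences in a compact interval of positive numbers for which a bounded infinite loop of null steps certifies optimality. Alternating between two arbitrarily close values can destroy this property.

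**Keywords** Constrained optimization · Bundle methods · Filter methods · Proximal parameter · Counterexamples

**Mathematics Subject Classification** 90C25 · 90C30 · 65K05

## 1 Introduction

Let $f,c:\mathbb R^n\to\mathbb R$ be convex functions, accessible through an oracle that returns their values and one subgradient of each. The problem is

$$\text{minimize } f(x)\quad\text{subject to } c(x)\le0. \tag{1}$$

Slater's condition, $c(\hat x)<0$ for some $\hat x$, is assumed throughout.

Karas, Ribeiro, Sagastizábal and Solodov [10] solve (1) by applying proximal bundle iterations to the improvement function

$$h_x(y)=\max\{f(y)-f(x),\,c(y)\},$$

as in [1,15], and by judging the candidate points with a filter [7]. Their proximal parameters satisfy

$$0<\underline\mu\le\mu_\ell\le\overline\mu<\infty, \tag{2}$$

$$\mu_{\ell+1}\ge\mu_\ell\quad\text{whenever iteration $\ell$ is a null step.} \tag{3}$$

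They prove that the last serious iterate, if there is one, solves (1) [10, Theorem 2]. They also prove that an infinite bounded sequence of serious iterates has an optimal accumulation point [10, Theorem 3]. They point out that their requirements are stronger than those of unconstrained bundle methods, and they leave the choice of the parameter as a topic for further work.

Let $t_k$ be the reciprocal of the parameter at the $k$th serious step. Without constraints, the classical requirement on serious steps is $\sum t_k=\infty$ [3,4]. Later analyses give rates for constant, variable and adaptive parameters [5,6,13], but none of these involves a filter. To our knowledge, neither the sufficiency of the classical condition nor the need for (3) has been settled for the method of [10].

We call a run *regular* if its parameters are bounded away from zero and satisfy (3), and its sequence $\{x^k\}$ of serious iterates is infinite and bounded. A regular run *fails* if no accumulation point of $\{x^k\}$ solves (1).

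Which stepsizes exclude failure depends on the restoration step. In [10] this step may return any point of sufficiently small infeasibility $c^+=\max\{c,0\}$. We say that restoration is *$\theta$-local*, where $0<\theta\le1$, if for some $\beta$ all restoration steps satisfy

$$\|x^{k+1}-x^k\|\le\beta\,c^+(x^k)^\theta. \tag{4}$$

The case $\theta=1$ is familiar from inexact restoration methods [12]. Restoration is *of Fejér type* if, with finitely many exceptions, its steps do not increase the distance to any feasible point. For bounded positive sequences $\{t_k\}$ we obtain the following conditions.

| Restoration | Stepsizes | Exact condition | Theorems |
|---|---|---|---|
| unrestricted | arbitrary | condition (A) of Sect. 3 | 3 and 6 |
| unrestricted | nonincreasing | $\sup_k kt_k^2=\infty$ | 3 and 7 |
| $\theta$-local | nonincreasing | $\sum_k t_k^{2-\theta}=\infty$ | 4 and 7 |
| Fejér type | arbitrary | $\sum_k t_k=\infty$ | 5 and 7 |

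If the condition holds, no regular run fails. In the last two rows, all accumulation points are then solutions. If the condition is violated, then for every choice of the constants of the algorithm there is a failing run with exactly these stepsizes.

Informally, the square root arises as follows. While the stepsize is about $t$, the filter has room for about $1/t$ interruptions of the descent. Each interruption can undo about $1/t$ steps, so the method may need about $1/t^2$ steps of that size. When $\sum t_k=\infty$, our failing runs use the freedom left in the restoration step infinitely often. The last row of the table shows that this is unavoidable.

For null steps, assume (2) and bounded candidate points. We show that (3) can be replaced by the existence of arbitrarily long stretches on which $\mu_\ell$ is nearly constant, and by no weaker condition on the sequence (Theorems 2 and 8). In particular, a ratio $\overline\mu/\underline\mu$ close to one is no substitute for (3).

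Section 2 recalls the method, Sect. 3 proves that the conditions are sufficient, and Sect. 4 constructs the counterexamples.

Norms are Euclidean. We write $f_k=f(x^k)$, $c_k=c^+(x^k)$ and $h_k=h_{x^k}$, so that $h_k(x^k)=c_k$. The letter $C$ denotes constants that may depend on the run but not on the iteration. We use the following optimality criterion.

**Theorem 1** ([10, Theorem 1]) *Under Slater's condition, $\bar x$ solves (1) if and only if it minimizes $h_{\bar x}$.*

## 2 Description of the algorithm

We restate Algorithm 1 of [10], with zero stopping tolerance, in terms of affine functions.

### 2.1 The bundle technique

At the center $x^k$, the model $\psi_\ell\le h_k$ is the maximum of one affine *piece* for each element of the bundle. An oracle element, computed at a point $y$, contributes the linearization at $y$ of $f-f_k$ if $f(y)-f_k\ge c(y)$, and that of $c$ otherwise. In both cases the piece agrees with $h_k$ at $y$. The candidate $y^\ell$ solves

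$$\min_y\ \psi_\ell(y)+\tfrac12\mu_\ell\|y-x^k\|^2, \tag{5}$$

and the optimal value is denoted by $c_k-\delta_\ell$.

Put $\hat g^\ell=\mu_\ell(x^k-y^\ell)$. The *aggregate piece*

$$\hat\psi_\ell(y)=\psi_\ell(y^\ell)+\langle\hat g^\ell,y-y^\ell\rangle$$

is a convex combination of the pieces active at $y^\ell$. Substituting it for $\psi_\ell$ changes neither the solution nor the value of (5). With $\hat\varepsilon_\ell=c_k-\hat\psi_\ell(x^k)\ge0$, we have

$$\delta_\ell=\hat\varepsilon_\ell+\frac{\|\hat g^\ell\|^2}{2\mu_\ell},\qquad h_k(y)\ge c_k+\langle\hat g^\ell,y-x^k\rangle-\hat\varepsilon_\ell\quad\text{for all }y. \tag{6}$$

When the center moves to $x^{k+1}$, each stored aggregate piece is lowered by $(f_{k+1}-f_k)^+$. This is formula (12) of [10].

### 2.2 Filter strategy

Fix $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$. The serious step $k$ is an *$f$-iteration* if $f_{k+1}<f_k$, and a *$c^+$-iteration* otherwise. Let $K$ be the set of $c^+$-iterations, and put $K_k=\{i\in K:i<k\}\cup\{k\}$. A point $y$ is *forbidden* at the center $x^k$ if

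$$f(y)\ge f_i-\alpha_fc_i\quad\text{and}\quad c^+(y)\ge\alpha_cc_i\qquad\text{for some }i\in K_k.$$

### 2.3 Statement of the algorithm

**Algorithm 1** Choose $x^0$ and a maximal bundle size $|\mathcal B|_{\max}\ge2$, which we allow to be infinite. Start with $k=0$, $\ell=1$ and the oracle element at $x^0$.

1. *Subproblem.* Choose $\mu_\ell>0$ and solve (5). Stop if $\delta_\ell=0$.
2. *Filter tests.* If $y^\ell$ is not forbidden and
$$c_k>m_2\delta_\ell\quad\text{or}\quad f(y^\ell)\le f_k+c_k-m_1\delta_\ell, \tag{7}$$
set $x^{k+1}=y^\ell$ and go to Step 4.
3. *Restoration test.* If
$$h_k(y^\ell)\le c_k-m_1\delta_\ell, \tag{8}$$
choose $x^{k+1}$ with $c^+(x^{k+1})<\alpha_cc_i$ for all $i\in K_k$ (a *restoration step*). Otherwise the iteration is a *null step*.
4. *Bundle management.* If the bundle is full, delete at least two elements and insert $\hat\psi_\ell$. Then append the oracle element at $y^\ell$ after a null step, and at $x^{k+1}$ otherwise.
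5. Increase $k$ unless the step was null. Increase $\ell$ and return to Step 1.

By (6) and Theorem 1, the algorithm stops only at a solution. Since $x^{k+1}$ is never forbidden at $x^k$,

$$c_j<\alpha_cc_i\quad\text{or}\quad f_j<f_i-\alpha_fc_i,\qquad\text{if } j=i+1,\text{ or if } i\in K\text{ and } j>i. \tag{9}$$

In particular, $c_{i+1}<\alpha_cc_i$ and $c_i>0$ for all $i\in K$.

If iteration $\ell(k)$ produces $x^{k+1}$, we put $t_k=1/\mu_{\ell(k)}$ and $\Delta_k=\delta_{\ell(k)}$. We write $\bar t$ for an upper bound on all $1/\mu_\ell$, and $m=\min\{m_1,m_2\}$. The results of the next section concern the parameters actually used in a run, so they also cover adaptive rules.

## 3 Convergence analysis

We begin with runs that have finitely many serious steps. The relevant condition is the following.

**(N)** *For every $\eta>0$ and every $N$, there are $N$ consecutive indices $\ell$ with $|\mu_{\ell+1}-\mu_\ell|\le\eta$.*

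Its sufficiency follows by perturbing the classical null-step estimate [4,11].

**Theorem 2** *Assume (2) and (N), but not (3). If Algorithm 1 makes infinitely many null steps at a center $x^k$ and $\{y^\ell\}$ is bounded, then $x^k$ solves (1).*

*Proof* Suppose not. By Theorem 1, all iterations at this center have

$$\delta_\ell\ge\delta_*:=c_k-\min_y\{h_k(y)+\tfrac12\overline\mu\|y-x^k\|^2\}>0.$$

The slopes of all pieces are bounded by some $M$. Let $l$ be the piece generated at $y^\ell$. Since $\psi_{\ell+1}\ge l$ and $\{y^\ell\}$ is bounded, $\{\delta_\ell\}$ is bounded. Since (8) fails, $(l-\hat\psi_\ell)(y^\ell)\ge(1-m_1)\delta_*$.

For $s\in[0,1]$ we have $\psi_{\ell+1}\ge(1-s)\hat\psi_\ell+sl$. Insert this affine minorant in (5), first with the parameter $\mu_\ell$ and then with $\mu_{\ell+1}$. This gives

$$\delta_{\ell+1}\le\delta_\ell-s(1-m_1)\delta_*+\frac{2s^2M^2}{\underline\mu}+\frac{M^2}{2}\left|\frac1{\mu_{\ell+1}}-\frac1{\mu_\ell}\right|.$$

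Fix a small $s$ and then a small $\eta$. Then $\delta_\ell$ drops by a fixed positive amount whenever $|\mu_{\ell+1}-\mu_\ell|\le\eta$. By (N), this happens arbitrarily many times in a row, which is impossible for a bounded sequence. □

For infinitely many serious steps we need two notions. Let $\{a_j\}$ be a positive sequence and $q>1$. A *$q$-chain* is a finite set $J$ of indices such that $a_j\ge a_i/q$ for all $i<j$ in $J$. Its *weight* is $\sum_{j\in J}a_j$. The sequence is *light* if the weights of its 2-chains are bounded. Summable sequences are light. So is $\{1/j\}$, because a 2-chain starting at $i$ lies in $[i,2i]$.

An infinite set $S$ of indices is a *net* for $\{t_k\}$ if the sums of $t_k$ over intervals of integers disjoint from $S$ are bounded. Our main condition is:

**(A)** *There is no net $S$ for which $\{t_k\}_{k\in S}$ is light.*

**Lemma 1** *The following statements hold.*

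(i) *Replacing 2 by any $q>1$ does not change the class of light sequences.*

(ii) *If $0<a_j\le Cb_j$ and $\{b_j\}$ is light, then $\{a_j\}$ is light.*

(iii) *If all 2-chains have weight at most $W$, then at most $2W/\tau$ terms are $\ge\tau$. Hence an infinite light sequence tends to zero.*

*Proof* (i) Given $q,Q>1$, choose an integer $R$ with $q^{R-1}\ge Q$. Split a $Q$-chain according to the residue of $\lfloor\log_qa_j\rfloor$ modulo $R$. Within one class this integer cannot decrease, since a decrease by $R$ or more would give $a_j<a_i/Q$. So each of the $R$ classes is a $q$-chain.

(ii) Split a 2-chain of $\{a_j\}$ according to the integer $s\ge0$ with $2^s\le Cb_j/a_j<2^{s+1}$. Each part is a 4-chain of $\{b_j\}$. By (i), the sum of $a_j$ over it is at most a constant times $2^{-s}$. Now sum over $s$.

(iii) Any finitely many terms in $[2^s\tau,2^{s+1}\tau)$ form a 2-chain. So this interval contains at most $2^{-s}W/\tau$ terms. Sum over $s\ge0$. □

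Item (iv) of the next proposition is a quantitative form of the standard filter argument [8,9].

**Proposition 1** *For every regular run there are constants $M,C_1>0$ with the following properties.*

(i) *The functions $f$ and $c$ are $M$-Lipschitz on a ball containing all iterates. If step $k$ is not a restoration, then $\|x^{k+1}-x^k\|\le\min\{Mt_k,\sqrt{2\bar t\Delta_k}\}$.*

(ii) *For every $k$, $m\Delta_k\le c_k+(f_k-f_{k+1})^+$. If $k\in K$ or step $k$ is a restoration, then $m\Delta_k\le c_k$.*

(iii) *For every $k$, $c_{k+1}\le\max\{\alpha_cc_k,\,C_1t_k\}$.*

(iv) *The sequence $\{c_k\}_{k\in K}$ is light.*

*Proof* (i) The first model at $x^k$ contains a piece that is exact at $x^k$, and the slopes of these pieces are bounded in $k$. So the first values of $\delta_\ell$ at the centers are bounded. By (3) and $\psi_{\ell+1}\ge\hat\psi_\ell$, null steps do not increase $\delta_\ell$. By (6), $\|y^\ell-x^k\|^2\le2\bar t\delta_\ell$. Hence all oracle calls take place in an open ball, on which we take a Lipschitz constant $M$. Each $\hat g^\ell$ is a convex combination of oracle subgradients, so $\|\hat g^\ell\|\le M$.

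(ii) It suffices to consider the case $c_k<m\Delta_k$. Suppose that step $k$ is a restoration. By (8), the candidate $y$ has $h_k(y)<0$, so it is feasible and $f(y)<f_k$. No index $i$ with $c_i>0$ forbids a feasible point. The only other possibility is $i=k$ with $c_k=0$, and then $f(y)<f_k$ suffices. Since (8) implies (7), Step 2 would have accepted $y$, a contradiction.

So $y$ was accepted in Step 2. The first alternative in (7) is excluded, whence $f_{k+1}\le f_k+c_k-m\Delta_k<f_k$. Both assertions follow.

(iii) If $c_{k+1}\ge\alpha_cc_k$, the step is not a restoration. By (9) and (i), $\alpha_fc_k<f_k-f_{k+1}\le M^2t_k$. Hence $c_{k+1}\le c_k+M^2t_k\le(1+1/\alpha_f)M^2t_k$.

(iv) If $i<j$ are consecutive members of a $(1/\alpha_c)$-chain, then (9) gives $\alpha_fc_i<f_i-f_j$. Since $\{f_k\}$ and $\{c_k\}$ are bounded, so are the weights of these chains. Apply Lemma 1(i). □

**Proposition 2** *If a regular run fails, there are $\kappa,a,b>0$ such that*

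(i) *$c_k\ge\kappa t_k$ whenever $k\in K$ or step $k$ is a restoration;*

(ii) *$P_k:=f_k+ac_k$ satisfies $P_{k+1}\le P_k-bt_k$ for all $k\notin K$.*

*Proof* By (6), $\Delta_k/t_k\ge\hat\varepsilon_{\ell(k)}/\bar t+\|\hat g^{\ell(k)}\|^2/2$. If $\Delta_k/t_k$ tended to zero along a subsequence, then passing to the limit in (6) would give an accumulation point $\bar x$ that minimizes $h_{\bar x}$. By Theorem 1 the run would not fail. So there is $\kappa>0$ with

$$m\Delta_k\ge2\kappa t_k\quad\text{for all }k, \tag{10}$$

and (i) follows from Proposition 1(ii).

Put $a=\alpha_f\kappa/(2M^2)$ and let $k\notin K$. If $c_k\ge\kappa t_k$ and $c_{k+1}<\alpha_cc_k$, then $P_k-P_{k+1}\ge a(1-\alpha_c)\kappa t_k$.

In all other cases the step is not a restoration, and $f_k-f_{k+1}\ge\alpha_f\kappa t_k$. This inequality follows from (10) and Proposition 1(ii) when $c_k<\kappa t_k$, and from (9) otherwise. Since $c_{k+1}-c_k\le M^2t_k$, we get $P_k-P_{k+1}\ge\alpha_f\kappa t_k/2$. □

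**Theorem 3** *A regular run whose stepsizes satisfy (A) has an accumulation point that solves (1). Condition (A) holds whenever*

$$\sup_k\ \Big(\min_{i\le k}t_i\Big)\sum_{i\le k}t_i=\infty. \tag{11}$$

*In particular, it holds if $1/t_k=o(\sqrt k)$, and also if $\{t_k\}$ is nonincreasing and $\sup_kkt_k^2=\infty$.*

*Proof* Suppose that the run fails. Since $\{P_k\}$ is bounded, Proposition 2(ii) bounds the sums of $t_k$ over intervals disjoint from $K$. If $K$ is finite, then $\{t_k\}$ is summable, and the set of all indices violates (A). Otherwise $K$ is a net. By Propositions 1(iv) and 2(i) and Lemma 1(ii), $\{t_k\}_{k\in K}$ is light, so (A) is again violated.

Next, let a net $S$ violate (A), and put $\tau=\min_{i\le k}t_i$. By Lemma 1(iii), $S$ has at most $2W/\tau$ members up to $k$. Hence $\sum_{i\le k}t_i\le C(1+2W/\tau)$, which contradicts (11). The special cases follow because the product in (11) is at least $k\tau^2$. □

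For comparison, suppose that candidates were accepted by the descent test (8) alone, as in [15]. Then $c$ would drop by $m_1\Delta_k$ until the iterates become feasible, and $f$ would drop by $m_1\Delta_k$ afterwards. A bounded run would have $\sum\Delta_k<\infty$, and (10) would exclude failure as soon as $\sum t_k=\infty$.

To treat local restoration, we first bound how far the objective can climb.

**Proposition 3** *Consider a regular run.*

(i) *If $\vartheta>0$ and $f_{k+1}-f_k\le Cc_k^\vartheta$ for all $k\in K$, then there is $C'$ such that*

$$f_{k'}-f_k\le C'\max\{c_i^\vartheta:\ i\in K,\ k\le i<k'\}\qquad\text{for all }k\le k',$$

*where the maximum over the empty set is zero.*

(ii) *If restoration is $\theta$-local, then $\{f_k\}$ converges, $c_k\to0$ and $\Delta_k\to0$. Hence, unless the run fails, all its accumulation points solve (1).*

*Proof* (i) Assume $f_{k'}>f_k$. Let $i_1<\dots<i_R$ be the indices $i\in[k,k')$ with $f_i=\min_{i\le j\le k'}f_j$, and put $i_{R+1}=k'$. Then $f_{i_1}\le f_k$. For $s\le R$ we have $i_s\in K$ and

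$$f_{i_s}\le f_{i_{s+1}}\le f_{i_s+1}\le f_{i_s}+Cc_{i_s}^\vartheta.$$

The first inequality and (9) give $c_{i_{s+1}}<\alpha_cc_{i_s}$. Summing, we obtain $f_{k'}-f_k\le Cc_{i_1}^\vartheta/(1-\alpha_c^\vartheta)$.

(ii) By (4) and Proposition 1(i)–(ii), item (i) applies with $\vartheta=\min\{\theta,1/2\}$. By Proposition 1(iv), either $K$ is finite or $c_i\to0$ along $K$. Thus $\sup_{k'\ge k}f_{k'}\le f_k+o(1)$, and $\{f_k\}$ converges.

Along the indices with $c_{k+1}\ge\alpha_cc_k$ there is no restoration, and (9) gives $c_k\to0$. Along the same indices, Proposition 1(i)–(ii) then gives $\Delta_k\to0$ and $c_{k+1}\to0$. So $c_{k+1}\le\max\{\alpha_cc_k,o(1)\}$ for the whole sequence. Hence $c_k\to0$, and then $\Delta_k\to0$. All accumulation points are therefore feasible and have the same objective value. □

**Theorem 4** *Consider a regular run with $\theta$-local restoration, $0<\theta\le1$. If $\{t_k\}$ is nonincreasing and $\sum t_k^{2-\theta}=\infty$, then every accumulation point of $\{x^k\}$ solves (1).*

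*Proof* By Proposition 3(ii), it suffices to show that failure implies $\sum t_k^{2-\theta}<\infty$. In a failing run, $t_k\to0$ by Theorem 3.

For $k\in K$ we have $f_{k+1}-f_k\le Cc_k^\theta$. For a restoration this follows from (4), and otherwise from $f_{k+1}-f_k\le M^2t_k\le M^2c_k/\kappa$. Also $t_k\le Cc_k^\theta$ and $c_{k+1}<c_k$ for $k\in K$. Hence

$$bt_k\le P_k-P_{k+1}+Cc_k^\theta\qquad(k\in K). \tag{12}$$

Divide the run into stages. Let $n_0=0$ and $u_s=t_{n_s}$, and let $n_{s+1}$ be the first index with $t_k<u_s/2$. Put $\gamma_s=\max\{c_{n_s},C_1u_s\}$. By Proposition 1(iii),

$$c_k\le\max\{\alpha_c^{k-n_s}\gamma_s,\ C_1u_s\}\le\gamma_s\qquad(n_s\le k\le n_{s+1}). \tag{13}$$

So $\gamma_{s+1}^\theta\le\alpha_c^\theta\gamma_s^\theta+(C_1u_s)^\theta$. Since $u_s\le2^{-s}t_0$, it follows that $\sum\gamma_s^\theta<\infty$.

Let $D_s\ge0$ be the largest value of $f_k-f_{k'}$ for $n_s\le k\le k'\le n_{s+1}$. Apply Proposition 3(i), with $\vartheta=\theta$, to $[n_s,k]$ and to $[k',n_{s+1}]$. We obtain

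$$D_s\le f_{n_s}-f_{n_{s+1}}+C\gamma_s^\theta,$$

and hence $\sum D_s<\infty$.

Consider now the indices $k\in K\cap[n_s,n_{s+1})$. By (13), those with $c_k>C_1u_s$ contribute at most $C\gamma_s^\theta$ to the sum of $c_k^\theta$. For the others, $c_k\in[\kappa u_s/2,\,C_1u_s]$. This range is covered by a number of intervals $(\alpha_c\xi,\xi]$ that does not depend on $s$. Between two such indices whose values $c_k$ lie in the same interval, $f$ drops by at least $\alpha_f\kappa u_s/2$, by (9). So there are at most $C(1+D_s/u_s)$ of these indices, and

$$\sum_{k\in K\cap[n_s,n_{s+1})}c_k^\theta\le C\big(\gamma_s^\theta+D_su_s^{\theta-1}\big).$$

Sum (12) and the inequality of Proposition 2(ii) over the stage, and use $P_{n_s}-P_{n_{s+1}}\le D_s+a\gamma_s$. This yields

$$\sum_{n_s\le k<n_{s+1}}t_k^{2-\theta}\le u_s^{1-\theta}\sum_{n_s\le k<n_{s+1}}t_k\le C(D_s+\gamma_s^\theta).$$

The right-hand side is summable in $s$. □

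Restoration of Fejér type recovers the classical condition without any monotonicity of $\{t_k\}$. It can be implemented by repeating Polyak's step $x\leftarrow x-c(x)g/\|g\|^2$, $g\in\partial c(x)$ [14], from $x^k$ until the requirement of Step 3 is met. Each such step projects onto a halfspace that contains the feasible set.

**Theorem 5** *Consider a regular run with restoration of Fejér type. If $\sum t_k=\infty$, then every accumulation point of $\{x^k\}$ solves (1).*

*Proof* The segment from $x^k$ to $\hat x$ contains a feasible point within distance $Cc_k$ of $x^k$. A step that does not increase the distance to this point has length at most $2Cc_k$. So restoration is 1-local, and Proposition 3(ii) applies.

If the run fails, there is $z$ with $c(z)<0$ and $f(z)<\lim f_k$. Then $h_k(z)+\Delta_k\le-\eta$ for some $\eta>0$ and all large $k$. If such a step is not a restoration, (6) gives

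$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2+2t_k\big(h_k(z)+\Delta_k\big)\le\|x^k-z\|^2-2\eta t_k.$$

For restoration steps we use a standard property of Fejér sequences [2]. Some ball of radius $\rho$ about $z$ is feasible. Comparing the distances to its boundary point in the direction $x^k-x^{k+1}$, we get, for large $k$,

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2\rho\|x^{k+1}-x^k\|.$$

Here $M\|x^{k+1}-x^k\|\ge(1-\alpha_c)c_k\ge(1-\alpha_c)\kappa t_k$. Summing both estimates gives $\sum t_k<\infty$, a contradiction. □

## 4 Counterexamples

The constants $m_1,m_2,\alpha_f,\alpha_c\in(0,1)$ are arbitrary throughout this section.

**Test problems.** For $p\ge1$ and $x=(v,w,r)\in\mathbb R^p\times\mathbb R\times\mathbb R$, let

$$f(x)=r,\qquad c(x)=\sigma\big((\|v\|-w)^+-r\big),\qquad\sigma=\frac{\alpha_c(1-\alpha_c)}{16}. \tag{14}$$

Both functions are Lipschitz, Slater's condition holds, and the optimal value $0$ is attained. For $p=1$ the problem is a linear program in three variables. Given a bounded positive sequence $\{t_k\}$, we use $\mu_\ell=1/t_k$ in all iterations with center $x^k$, so that (3) holds.

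**Prescribed runs.** Our runs consist of cycles. In each cycle the iterates descend parallel to the $r$-axis until they become infeasible, and then restoration is called.

Take indices $k_0=-1$ and $k_j\ge k_{j-1}+2$, unit vectors $\omega_j\in\mathbb R^p$, and positive numbers $\rho_j,r_j,d_j$, for $j\ge1$. Cycle $j$ consists of the points

$$x^k=\Big(\rho_j\omega_j,\ \ \rho_j-r_j-d_j,\ \ r_j+\sum_{i=k}^{k_j-1}t_i\Big),\qquad k_{j-1}<k\le k_j. \tag{15}$$

At these points $c$ is differentiable, with linearization

$$L_j(x)=\sigma(\langle\omega_j,v\rangle-w-r),\qquad\|\nabla L_j\|=\sqrt3\,\sigma.$$

The last point of the cycle has $f=r_j$ and $c=\sigma d_j$. We write $\tau_j=t_{k_j}$. The oracle element at a serious iterate belongs to the cycle of that iterate. Any other element belongs to the cycle of the center at which it is created.

**Proposition 4** *Suppose that, for every $j$,*

(a) *$\alpha_c\tau_j/4\le d_j\le t_{k_j-1}$, $\ \rho_j\ge\tau_j$ and $r_j\ge\max\{1,\tau_j\}$;*

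(b) *for each $i<j$, either $d_j<\alpha_cd_i$ or $r_j\le r_i-\sigma d_i$;*

(c) *$L_i(x^k)\le-2t_k$ whenever the center $x^k$ lies in cycle $j$ and the bundle contains an element of a cycle $i<j$.*

*Then (15) is the sequence of serious iterates of a run of Algorithm 1 on (14), with restoration exactly at the steps $k_j$. If this sequence is bounded, the run fails.*

*Proof* Write $F_k=f-f_k$. We argue by induction along the run and maintain two facts.

- An oracle element of cycle $i$ contributes $F_k$ or $L_i$.
- An aggregate piece created at the center $x^{k_i}$ is at most $\max\{F_k,L_i\}$. Every other aggregate piece is at most $F_k$.

The second fact survives a change of center, because aggregate pieces are lowered by $(f_{k+1}-f_k)^+$.

*Descent steps.* Let $k_{j-1}<k<k_j$. By (a), $x^k$ and its predecessors in the cycle are feasible. Their objective values are at least $f_k$, so their elements contribute $F_k$. The element at $x^k$ is present, whence $\psi_\ell\ge F_k$.

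With the model $F_k$, the solution of (5) is the point $x^{k+1}$ of (15), and $F_k(x^{k+1})=-t_k$. By (c), every earlier cycle $i$ represented in the bundle has

$$L_i(x^{k+1})=L_i(x^k)+\sigma t_k\le-t_k.$$

So $\psi_\ell(x^{k+1})=F_k(x^{k+1})$. It follows that $y^\ell=x^{k+1}$, $\hat\psi_\ell=F_k$ and $\delta_\ell=t_k/2$. In particular, (7) holds.

The index $k$ does not forbid $y^\ell$, since $c_k=0$ and $f$ decreases. All earlier $c^+$-iterations are among the $k_i$ with $i<j$. They do not forbid feasible points, and by (b) they do not forbid $x^{k_j}$. Hence $y^\ell$ is accepted, and the step is an $f$-iteration.

*The last step of the cycle.* Let $k=k_j$, and let $B$ be the ball of radius $2\sigma\tau_j$ about $x^k$. By (a) and the choice of $\sigma$, we have $4\sigma\tau_j\le(1-\alpha_c)d_j$. Therefore, on $B$,

$$L_j\ge\sigma(d_j-4\sigma\tau_j)\ge\alpha_cc_k>0,\qquad F_{k-1}\le2\sigma\tau_j-t_{k-1}<0. \tag{16}$$

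By (c), also $L_i<0$ on $B$ for every earlier cycle represented in the bundle. The preceding step left the aggregate pieces unchanged, so they obey the second fact with $F_{k-1}$ in place of $F_k$. They are thus negative on $B$. The element at $x^k$ contributes $L_j$. Hence on $B$ the model equals either $L_j$ or $\max\{L_j,F_k\}$.

Let $y'$ and $y''$ solve (5) for these two models, respectively. Both models have the subgradient $\nabla L_j$ at $x^k$, so both points lie within $\sqrt3\sigma\tau_j$ of $x^k$. They are interior to $B$, and by convexity the candidate is one of them.

Both points have the form $x^k-\tau_j(\lambda\nabla L_j+(1-\lambda)\nabla f)$ with $\lambda\in[0,1]$. By (a), at such a point $v$ is a positive multiple of $\omega_j$ and $\|v\|>w$. So $c$ is differentiable there, with linearization $L_j$.

We have $F_k(y')=\sigma\tau_j>0$. Moreover, either $y''=y'$ or $F_k(y'')\ge L_j(y'')>0$. Together with (16), this shows that the index $k$ forbids both points.

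If the model on $B$ is $\max\{L_j,F_k\}$, it is exact at $y''$. Then (8) holds and restoration is called.

If the model is $L_j$, either restoration is called at once or the step is null. In the latter case $h_k(y')>L_j(y')=c(y')$, so the new element contributes $F_k$. Since $\hat\psi_\ell=L_j$, the piece $L_j$ survives any compression. The next model on $B$ is then $\max\{L_j,F_k\}$, and restoration is called at the next iteration.

All elements created here satisfy the two facts. The point $x^{k+1}$ of (15) is feasible, so it is an admissible outcome of Step 3. This completes the induction. Finally, $f_k\ge1$ for all $k$, so no accumulation point is a solution. □

Let $T_j$ be the largest stepsize in cycle $j$. On this cycle,

$$L_i(x^k)=c(x^k)-\tfrac12\sigma\rho_j\|\omega_i-\omega_j\|^2,\qquad c(x^k)\le\sigma d_j\le T_j.$$

So the inequality in (c) holds for a pair $i<j$ as soon as

$$\sigma\rho_j\|\omega_i-\omega_j\|^2\ge6T_j. \tag{17}$$

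The next lemma fits the end points of all cycles into a bounded range of objective values.

**Lemma 2** *If $\{\tau_j\}$ is light and $\tau_j\le2t_{k_j-1}$ for all $j$, then there are bounded sequences $\{d_j\}$ and $\{r_j\}$ that satisfy the conditions imposed on them in (a) and (b).*

*Proof* Let $d_j$ be the largest integer power of $\alpha_c/2$ that does not exceed $\tau_j/2$. Then $d_j$ satisfies (a), and $\{d_j\}$ is light by Lemma 1(ii).

Let $s_j$ be the largest sum of a nondecreasing subsequence of $d_1,\dots,d_j$ that ends at the index $j$. Such subsequences are 2-chains, so $W=\sup s_j<\infty$. Put $r_j=1+\bar t+W-s_j$.

Let $i<j$. If $d_j<d_i$, then $d_j\le\alpha_cd_i/2$. Otherwise $s_j\ge s_i+d_j\ge s_i+d_i$, and so $r_j\le r_i-d_i$. □

**Results for serious steps.** We first show that (A) is necessary.

**Theorem 6** *Let $\{t_k\}$ be a bounded positive sequence that violates (A). Suppose that no element stays in the bundle for more than $N$ iterations, as happens when $|\mathcal B|_{\max}$ is finite and the oldest elements are deleted first. Then there is a failing run with these stepsizes on the linear program (14) with $p=1$.*

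*Proof* Let $S$ be a net along which $\{t_k\}$ is light. Since $\{t_k\}$ is bounded, infinitely many indices $i$ satisfy $t_i\le2t_{i-1}$. For each sufficiently large $k\in S$, let $k'$ be the largest such index with $k'\le k$. Then $t_{k'}\le t_k$ and $\sum_{i=k'}^kt_i\le2\bar t$. The map $k\mapsto k'$ is nondecreasing and unbounded. Its image is therefore a net, and by Lemma 1(ii) the stepsizes along it are light.

Keep every $(N+2)$th member of this image, and call these indices $k_1<k_2<\cdots$. They still form a net, and Lemma 2 supplies $d_j$ and $r_j$. Put $\omega_j=(-1)^j$ and $\rho_j=2\bar t/\sigma$.

During cycle $j$, the only earlier cycle that can be represented in the bundle is $i=j-1$. For this pair, (17) holds. The points (15) are bounded because the $k_j$ form a net. Proposition 4 applies. □

For instance, fix any integer $R$, and let the parameter be $k+1$ when $R$ divides $k$ and $1$ otherwise. The multiples of $R$ violate (A). So the method can fail although its parameter equals one at all but an arbitrarily small fraction of the serious steps.

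For nonincreasing stepsizes, failure does not depend on discarding cuts.

**Theorem 7** *Let $\{t_k\}$ be positive. In each of the following cases there is a failing run on (14) with these stepsizes, for every bundle size (finite or infinite) and every deletion rule.*

(i) *$\sum t_k<\infty$. Here $p=1$ and no restoration occurs.*

(ii) *$\{t_k\}$ is nonincreasing and $\sup_kkt_k^2<\infty$. Here $p=3$.*

(iii) *$\{t_k\}$ is nonincreasing and $\sum t_k^{2-\theta}<\infty$, where $0<\theta<1$. Here $p=1+\lceil2/(1-\theta)\rceil$, and (4) holds with a constant $\beta$ that depends on the sequence.*

Case (i) covers 1-local restoration and restoration of Fejér type.

*Proof* (i) Start from $(1,0,1+\sum t_k)$. All steps are descent steps as in Proposition 4, and the iterates converge to the nonoptimal point $(1,0,1)$.

In the other two cases we first choose $k_j,d_j,r_j$ so that, in addition to (a) and (b), $T_j\le A/j$ for some $A$. We set $\theta=0$ in case (ii).

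(ii) Take $k_j=j^2$ for $j\ge1$. Since $t_k=O(1/\sqrt k)$, we have $T_j\le A/j$, and the sums of the stepsizes over the cycles are bounded. The sequence $\{\tau_j\}$ is light by Lemma 1(ii), and Lemma 2 supplies $d_j$ and $r_j$.

(iii) Given $k_{j-1}$, monotonicity gives $T_j=t_{k_{j-1}+1}$. Let $k_j$ be the first index $k\ge k_{j-1}+2$ such that

$$t_k<T_j/2\qquad\text{or}\qquad\sum_{k_{j-1}<i<k}t_i\ge T_j^\theta.$$

The descent steps of cycle $j$ then have sizes in $[T_j/2,T_j]$, and their sum is at most $T_j^\theta+T_j$.

If the first alternative holds, then $T_{j+1}<T_j/2$. So the sum of $T_j$ over all such cycles is at most $2T_1$. If the second holds, then

$$\sum_{k_{j-1}<i<k_j}t_i^{2-\theta}\ge(T_j/2)^{1-\theta}T_j^\theta\ge T_j/2.$$

Hence $A:=\sum T_j<\infty$, and $T_j\le A/j$ by monotonicity. The choices $d_j=T_j/2$ and $r_j=1+\bar t+\sum_{i\ge j}d_i$ satisfy (a) and (b).

It remains, in both cases, to choose $\omega_j$ and $\rho_j$. For a small $\chi=\chi(p)>0$, the unit sphere of $\mathbb R^p$ cannot be covered by $j-1$ caps of radius $\chi j^{-1/(p-1)}$. Since $2/(p-1)\le1-\theta$, we can choose the $\omega_j$ successively so that

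$$\|\omega_i-\omega_j\|^2\ge\chi^2j^{\theta-1}\ge\chi^2(T_j/A)^{1-\theta}\qquad(i<j).$$

Put $\rho_j=\rho T_j^\theta$. For a large constant $\rho$ we have $\rho_j\ge\tau_j$, and (17) holds for all $i<j$. Thus (c) holds whatever the bundle contains. The points (15) are bounded, and Proposition 4 gives a failing run.

In case (iii), we have $r_j-r_{j+1}=d_j$ and $T_{j+1}\le T_j$. So (15) gives $\|x^{k_j+1}-x^{k_j}\|\le CT_j^\theta$. Since $c(x^{k_j})=\sigma T_j/2$, this is (4). □

In these runs the restored points are adapted to the stepsizes. When the parameter is increased by doubling, one fixed affine map can serve instead.

*Example* Let $\{t_k\}$ be a nonincreasing sequence of integer powers of two, with $t_0\le\sigma/6$, $\sum t_k=\infty$ and $\sum t_k^2<\infty$. Take $p=1$ and $|\mathcal B|_{\max}=2$, and restore by

$$(v,w,r)\mapsto(v,\ v-r,\ r+\tfrac13).$$

Start from $(1,\,1-r_0,\,r_0+\frac13)$, where $r_0=1+2\sum t_k^2$. We claim that this run fails.

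Take $\rho_j=\omega_j=1$, and end each cycle as soon as its descent steps add up to more than $1/3$. That sum is a multiple of its last term $t=t_{k_j-1}$, so the excess $d_j$ is $t/3$ or $2t/3$. With $r_j=r_{j-1}-d_j$, the sequence (15) obeys the restoration map above.

The squares of the descent steps of cycle $j$ add up to at least $t/3\ge d_j/2$. Hence $r_j\ge1$, and (a) holds. If $i<j$ and $d_j\ge\alpha_cd_i$, then $r_j\le r_i-d_j\le r_i-\sigma d_i$, which gives (b). An element of an earlier cycle is present only at the first point of a cycle. There $L_i=-\sigma/3\le-2t_k$, which gives (c). Proposition 4 proves the claim.

**Results for null steps.** We finish with the converse of Theorem 2. The constraint plays no role here, so the example also applies to the unconstrained proximal bundle method with aggregation.

**Theorem 8** *Let $\{\mu_\ell\}$ satisfy (2) and violate (N). Then there are a polyhedral problem in $\mathbb R^2$ and a run of Algorithm 1, with these parameters and $|\mathcal B|_{\max}=4$, in which $x^0$ is not a solution, all steps are null, and $\{y^\ell\}$ is bounded.*

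*Proof* Multiplying $f$, $c$ and all $\mu_\ell$ by one positive number does not change a run, so we may assume $\overline\mu\le1/2$. There are $N$ and $\eta\in(0,1/2)$ such that any $N$ consecutive differences $|\mu_\ell-\mu_{\ell-1}|$ include one larger than $\eta$. Put $\Lambda=256N/\eta^2$ and $\varepsilon=m_1/8$, and let

$$f(\xi,\zeta)=\max\{-\xi,\ \ \xi-1,\ \ 3\xi-4,\ \ \Lambda\zeta-\varepsilon,\ \ -\Lambda\zeta-\varepsilon\},\qquad c\equiv-1.$$

We call the last two pieces *steep*. The oracle returns the gradient of an active piece. Start at $x^0=0$, where $f=0>-\varepsilon=\min f$. A step is null exactly when $f(y^\ell)>-m_1\delta_\ell$. This holds whenever $\delta_\ell>1/8$.

The initial piece is $-\xi$. The first three candidates are $(1/\mu_1,0)$, $(1,0)$ and $(1/2,0)$. They give null steps, since $f\ge0$ at the first two and $\delta_3\ge7/16$. They generate $3\xi-4$, $\xi-1$ and a steep piece, in this order.

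The bundle is now full. At each later iteration we keep $-\xi$ and $\xi-1$ and delete the other two elements. We show by induction that every iteration $\ell\ge4$ is null and generates a steep piece.

As long as this has been so, the model for $\ell\ge5$ consists of $-\xi$, $\xi-1$, $\hat\psi_{\ell-1}$ and one steep piece. Let $\lambda_\ell$ and $\nu_\ell$ be the weights of the last two in $\hat\psi_\ell$, and let $\nu_4$ be the weight of the steep piece in $\hat\psi_4$. The total weight of steep pieces in $\hat\psi_\ell$ is then

$$\pi_4=\nu_4,\qquad\pi_\ell=\lambda_\ell\pi_{\ell-1}+\nu_\ell.$$

Since $\psi_\ell\ge|\xi-\frac12|-\frac12$, we have $\delta_\ell\le1/2$, and so $\|\hat g^\ell\|\le1$ by (6). Comparing the second components of the slopes gives

$$\nu_\ell\le2/\Lambda. \tag{18}$$

Let $\xi_\ell$ be the first coordinate of $y^\ell$. At $(1/2,0)$ the steep pieces are negative and the others are at most $-1/2$. Bounding the value of (5) from both sides, we obtain

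$$|\xi_\ell-\tfrac12|-\tfrac12+\tfrac12\mu_\ell\xi_\ell^2\ \le\ -\delta_\ell\ \le\ \hat\psi_\ell(\tfrac12,0)+\tfrac18\mu_\ell\ \le\ -\tfrac12+\tfrac12\pi_\ell+\tfrac18\mu_\ell.$$

Since $\xi^2\ge\frac14-|\xi-\frac12|$ and $\mu_\ell\le\frac12$, it follows that

$$|\xi_\ell-\tfrac12|\le\pi_\ell,\qquad\delta_\ell\ge\tfrac7{16}-\tfrac12\pi_\ell. \tag{19}$$

Suppose that $\pi_\ell\le\eta/8$. By (19), the step is null, and the first three pieces of $f$ are below $-\varepsilon$ at $y^\ell$. So a steep piece is generated. It therefore suffices to prove that $\pi_\ell\le\eta/16$ for all $\ell\ge4$.

For $\ell=4$ this follows from (18). By (19), the piece $3\xi-4$ is inactive at $y^4$. It never enters an aggregate, so from then on all slopes have their first component in $[-1,1]$.

Assume the bound for all indices below $\ell$. Then $\pi_\ell\le\eta/16+2/\Lambda\le\eta/8$. Let $5\le i\le\ell$ and $|\mu_i-\mu_{i-1}|>\eta$. The first component of $\hat g^i$ is $-\mu_i\xi_i$, so (19) gives

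$$2(1-\lambda_i)\ge|\mu_i\xi_i-\mu_{i-1}\xi_{i-1}|\ge\frac\eta2-\frac{\pi_i+\pi_{i-1}}2\ge\frac\eta4.$$

Thus $\lambda_i\le1-\eta/8$ for at least one of any $N$ consecutive indices in $[5,\ell]$. By (18),

$$\pi_\ell\le\frac2\Lambda\sum_{s\ge0}\Big(1-\frac\eta8\Big)^{\lfloor s/N\rfloor}=\frac{16N}{\eta\Lambda}=\frac\eta{16}.$$

This completes the induction. The candidates are bounded because $\|y^\ell\|=\|\hat g^\ell\|/\mu_\ell\le1/\underline\mu$. □

Two restrictions remain. As in [10], our convergence results assume bounded iterates. Also, for $\theta$-local restoration we have characterized only the nonincreasing stepsize sequences.

## References

1. Auslender, A.: Numerical methods for nondifferentiable convex optimization. Math. Program. Study **30**, 102–126 (1987)
2. Bauschke, H.H., Borwein, J.M.: On projection algorithms for solving convex feasibility problems. SIAM Rev. **38**, 367–426 (1996)
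3. Bonnans, J.F., Gilbert, J.-Ch., Lemaréchal, C., Sagastizábal, C.: Numerical Optimization. Theoretical and Practical Aspects. Springer, Berlin (2003)
4. Correa, R., Lemaréchal, C.: Convergence of some algorithms for convex minimization. Math. Program. **62**, 261–275 (1993)
5. Díaz, M., Grimmer, B.: Optimal convergence rates for the proximal bundle method. SIAM J. Optim. **33**, 424–454 (2023)
6. Du, Y., Ruszczyński, A.: Rate of convergence of the bundle method. J. Optim. Theory Appl. **173**, 908–922 (2017)
7. Fletcher, R., Leyffer, S.: Nonlinear programming without a penalty function. Math. Program. **91**, 239–269 (2002)
8. Fletcher, R., Leyffer, S., Toint, P.L.: On the global convergence of a filter-SQP algorithm. SIAM J. Optim. **13**, 44–59 (2002)
9. Gonzaga, C.C., Karas, E.W., Vanti, M.: A globally convergent filter method for nonlinear programming. SIAM J. Optim. **14**, 646–669 (2003)
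10. Karas, E., Ribeiro, A., Sagastizábal, C., Solodov, M.: A bundle-filter method for nonsmooth convex constrained optimization. Math. Program. **116**, 297–320 (2009)
11. Kiwiel, K.C.: An aggregate subgradient method for nonsmooth convex minimization. Math. Program. **27**, 320–341 (1983)
12. Martínez, J.M., Pilotta, E.A.: Inexact-restoration algorithm for constrained optimization. J. Optim. Theory Appl. **104**, 135–163 (2000)
13. Monteiro, R.D.C., Zhang, H.: Parameter-free proximal bundle methods with adaptive stepsizes for hybrid convex composite optimization problems. arXiv:2410.20751 (2024)
14. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
15. Sagastizábal, C., Solodov, M.: An infeasible bundle method for nonsmooth convex constrained optimization without a penalty function or a filter. SIAM J. Optim. **16**, 146–169 (2005)
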